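# Failure of convexlikeness and of the integral Weierstrass condition for almost all nearly constant smooth control delays on long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control problems on $[0,T]$ with two time-dependent delays in the control. Let $c_1,c_2>0$ be incommensurate and $T>c_1+c_2$. We prove that for almost every (in the sense of prevalence) $C^\infty$ pair of delays in a $C^1$-neighborhood of $(c_1,c_2)$, the integral Weierstrass condition fails at the unique global minimizer of some free-endpoint problem whose data are measurable in time. For the same delays, some reachable set has a nonconvex closure. The result also holds for commensurate constants on a longer horizon. For $T<c_1+c_2$ the condition holds for free-endpoint problems with all nearby delays. The proof rests on a high-frequency contraction estimate for averages over many random smooth diffeomorphisms of the circle with bounded distortion.

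*Key words and phrases.* Optimization with parameters, convexlikeness, Weierstrass condition, variable delays, prevalence, strong ergodicity.

## 1. Introduction

Khanh and Luu [12], continuing the work of Ioffe and Tihomirov [9], study minimization of $F(x,u)$ under an inequality constraint and an equation $p(x,u)=0$, where $u$ ranges over a set with no structure. Their multiplier rule asserts that the Lagrangian is minimized over *all* parameters $u$. What permits this global conclusion is convexlikeness in $u$. For ordinary control systems an approximate form of convexlikeness is automatic, because one can switch rapidly between two controls. This paper asks whether the global conclusion survives when the control is evaluated at several times.

Let $h=(h_1,h_2)\in C^1([0,T],\mathbb R^2)$, with $h_i>0$ and $h_i'<1$. Put $\theta_i(t)=t-h_i(t)$ and $u[t]=(u(t),u(\theta_1t),u(\theta_2t))$. We study the problem

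$$
\min F(x(T)),\qquad \dot x(t)=f(t,x(t),u[t]),\qquad x(0)=x^0,\qquad u(t)\in\Omega. \tag{Q}
$$

Controls are Borel functions with values in a Borel set $\Omega$ of a Euclidean space, and they are prescribed for $t<0$. The state space is finite-dimensional and $F$ is $C^1$. The map $f$ is bounded, Borel and differentiable in $x$, and $f_x$ is bounded and uniformly Lipschitz in $x$. As in [12], a *local minimizer* is local in $x$, for the uniform norm, and global in $u$.

Given a process $(x_0,u_0)$, let $\psi$ solve $-\dot\psi=f_x(t,x_0,u_0[t])^{\top}\psi$ with $\psi(T)=\nabla F(x_0(T))$. The minimum condition of [12] becomes the *integral Weierstrass condition*

$$
\int_0^T\big\langle\psi(t),\,f(t,x_0(t),u[t])-f(t,x_0(t),u_0[t])\big\rangle\,dt\ge0\quad\text{for every control }u. \tag{W}
$$

For constant delays, commensurate or not, Boccia and Vinter [4] proved (W) for a much wider class of problems. The corresponding relaxation theory is due to Warga and Zhu [16]. An extension of that theory to time-dependent delays is reported in [14]. We have not examined its hypotheses, but Theorem 1(b) below limits the scope of any convexity theorem for variable delays.

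We show that constant delays are exceptional. When $T>c_1+c_2$, almost every smooth pair near incommensurate constants $(c_1,c_2)$ admits a problem (Q) violating (W). The threshold $c_1+c_2$ is sharp.

The obstruction is expansion of sets under the maps $\theta_i$. To our knowledge, expanding families of smooth one-dimensional maps have so far come from special groups of projective maps; see Bourgain and Yehudayoff [5], Boutonnet, Ioana and Salehi Golsefidy [6], and Machado and Yifrach [13]. These results rest on product theorems and do not apply to general smooth maps. Our argument is probabilistic and does not use them.

Several of its ingredients are borrowed. The reduction to single frequency bands follows [5, 6]. Within a band we use the trace method [7], in the spirit of random lifts of graphs [2, 3]. Perturbing an orbit at a point separated from its other points is a familiar device; compare [10]. The elementary lemma of Section 2 adapts standard arguments on almost invariant sets [1, 15].

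We write $|A|$ for Lebesgue measure, $|x-y|$ for distance on $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ or of an operator on it.

**Definition 1** ([8]). A Borel subset of $C^\infty([0,T],\mathbb R^2)$ is *shy* if some compactly supported Borel probability measure vanishes on all its translates. A property holds for *almost every* element of an open set if the exceptions lie in a shy set.

In finite dimensions this notion gives the Lebesgue null sets. A shy set has empty interior.

**Definition 2.** Let $I_i=\{t\in[0,T]:\theta_it\ge0\}$. For a Borel set $A\subset[0,T]$ put

$$
b(A)=\sum_{i=1}^2\int_{I_i}|1_A(t)-1_A(\theta_it)|\,dt,\qquad
\delta_N(h)=\inf_A\Big\{b(A)+\sum_{k=0}^N\Big|\int_0^T\big(1_A-\tfrac12\big)t^k\,dt\Big|\Big\}.
$$

The pair $h$ is *mixable* if $\delta_N(h)=0$ for all $N$. Equivalently, there are sets $A_\nu$ with $b(A_\nu)\to0$ and $1_{A_\nu}\to\frac12$ weakly* in $L^\infty$.

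For fixed $A$, the number $b(A)$ depends continuously on $h\in C^1$. Hence $\delta_N$ is upper semicontinuous, and the mixable pairs form a Borel set.

**Definition 3.** Fix $\chi\in C^\infty(\mathbb R,[0,1])$, equal to $1$ on $[0,1]$ and supported in $(-\frac12,\frac32)$. For $l\ge3$ put

$$
a_l=l\,2^{-l},\qquad r_l=2^{-\lceil l/\log l\rceil}.
$$

The *cells of level $l$* are the arcs $B=[kr_l,(k+1)r_l)$ of $\mathbb T$. Each carries the bump $\chi_B(t)=\chi(t/r_l-k)$. The *random perturbation* is

$$
\zeta=\sum_{l\ge l_0}a_l\sum_{B\text{ of level }l}\omega_{l,B}\,\chi_B,
$$

where the $\omega_{l,B}$ are independent and uniform on $[0,1]$.

Since $\sum_l a_lr_l^{-k}<\infty$ for every $k$, the series converges in $C^\infty$, uniformly in the coefficients. It tends to zero in $C^\infty$ as $l_0\to\infty$. We always take $l_0$ so large that $|\zeta'|\le\frac14$ for all values of the coefficients.

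## 2. Main results

For $c_1,c_2>0$, let $\gamma$ be the positive generator of $\mathbb Zc_1+\mathbb Zc_2$ if $c_1/c_2$ is rational, and let $\gamma=0$ otherwise.

**Theorem 1.** *There is an absolute constant $d_0$ with the following property. If $T>c_1+c_2+d_0\gamma$, there is $\varepsilon>0$ such that almost every $h\in C^\infty([0,T],\mathbb R^2)$ with $\|h_i-c_i\|_{C^1}<\varepsilon$, $i=1,2$, is not mixable. For each such nonmixable pair:*

(a) *there is a problem* (Q) *with two state variables, $\Omega=\{0,1\}$, $f$ independent of $x$ and $F$ quadratic, whose unique global minimizer violates* (W);

(b) *for some $N$, the closure of the reachable set*

$$
\Big\{\Big(b(A),\int_A1\,dt,\dots,\int_At^N dt\Big):A\subset[0,T]\text{ Borel}\Big\}
$$

*is not convex.*

The main work is the following estimate.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $\alpha_j,\beta_j,\vartheta_j$, $1\le j\le d$, be $C^\infty$ diffeomorphisms of $\mathbb T$ with derivatives in $[\frac12,2]$. Let $\zeta_1,\dots,\zeta_d$ be independent copies of $\zeta$, and put*

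$$
g_j=\beta_j\circ(\vartheta_j+\zeta_j)\circ\alpha_j,\qquad \mathcal A\phi=\frac1d\sum_{j=1}^d\phi\circ g_j .
$$

*Then, almost surely, every sequence $\phi_\nu$ with $|\phi_\nu|\le1$ that tends weakly to zero in $L^2(\mathbb T)$ satisfies*

$$
\limsup\|\mathcal A\phi_\nu\|\le C_0\,d^{-1/16}\limsup\|\phi_\nu\|. \tag{1}
$$

*Proof.* For all values of the coefficients, $g_j$ is bi-Lipschitz with constant $L=16$. The letter $C$ denotes absolute constants. The meaning of "large $l$" may depend on $d$, $l_0$ and the given diffeomorphisms.

For a given $l$, write $r=r_l$ and $s=\lceil\log_2l\rceil$. Let $\bar g_j$ be obtained from $g_j$ by deleting all levels $\ge l$. For large $l$ we have $|g_j-\bar g_j|\le r$. Moreover $L^{s}=r^{-o(1)}$, since $L^s$ is bounded by a fixed power of $l$. The free group on symbols $\mathsf g_1,\dots,\mathsf g_d$ acts on $\mathbb T$ through the maps $\bar g_j$. We write $|w|$ for reduced length.

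**Step 1. Few points lie on short approximate cycles.** Let $D_l$ be the set of $y$ such that $|wy-y|\le r^{1/4}$ for some $w\ne1$ with $|w|\le2s+2$. We claim that, for large $l$,

$$
\mathbb E|D_l|\le2^{-\sqrt l/2}. \tag{2}
$$

Let $k^*$ be the least integer with $(4/3)^{k^*}>2s+2$, so that $k^*=O(\log\log l)$. Define

$$
q_0=\sqrt l,\qquad \ell_k=\lceil2q_k\log l\rceil,\qquad q_{k+1}=3\ell_k .
$$

For $k\le k^*$ we have $q_k\le\sqrt l\,(7\log l)^k\le l^{1/2+o(1)}$. Thus, for large $l$,

$$
l_0\le\sqrt l\le\ell_k<l,\qquad r_{\ell_k}\le2^{-2q_k},\qquad r^{1/4}\le2^{-q_{k^*}}.
$$

Put

$$
H_k=\{y:\ |wy-y|\le2^{-q_k}\text{ for some }w\ne1\text{ with }|w|<(4/3)^k\}.
$$

Then $H_0=\emptyset$ and $D_l\subset H_{k^*}$.

Fix $k<k^*$, a point $y$, and a reduced word $w=\sigma_p\cdots\sigma_1$ with $1\le p<(4/3)^{k+1}$. Put $y_i=\sigma_i\cdots\sigma_1y$. The *source* of step $i$ is $y_{i-1}$ if $\sigma_i$ is a generator, and $y_i$ if it is the inverse of a generator. Consider the middle step $m=\lceil p/2\rceil$. Let $\sigma_m=\mathsf g_j^{\pm1}$, and let $z$ be its source.

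The source of any other step using $\mathsf g_j^{\pm1}$ has the form $w'z$, where $w'$ is a subword of $w$ or the inverse of one. Since $w$ is reduced, $w'\ne1$. Also $|w'|\le3p/4$. Indeed, $|w'|=1$ if $p=2$, and $|w'|\le\lfloor p/2\rfloor+1$ if $p\ge3$.

Suppose that $z\notin H_k$. All these other sources are then farther than $2^{-q_k}$ from $z$. If $B$ is the cell of level $\ell_k$ containing $\alpha_jz$, their images under $\alpha_j$ lie outside the support of $\chi_B$.

Now fix a cell $B$ of level $\ell_k$. Freeze every coefficient except the coefficient $\omega$ of this bump in $\zeta_j$. Let $\vartheta^\circ$ be the middle factor of $\bar g_j$ when $\omega=0$, and put $a=a_{\ell_k}$. On the event $\{z\notin H_k,\ \alpha_jz\in B\}$, all steps other than $m$ act as they do for $\omega=0$. Step $m$ is given by

$$
y_m=\beta_j\big(\vartheta^\circ(\alpha_jy_{m-1})+a\omega\big)
\quad\text{or}\quad
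y_m=\alpha_j^{-1}(\vartheta^\circ)^{-1}\big(\beta_j^{-1}y_{m-1}-a\omega\big).
$$

On this event, therefore, $wy=\Psi(\pm a\omega)$, where $\Psi$ is a diffeomorphism of $\mathbb T$ independent of $\omega$, with $\Psi'\ge L^{-p}$. The probability that $|\Psi(\pm a\omega)-y|\le2^{-q_{k+1}}$ is at most $2L^p2^{-q_{k+1}}/a$. There are at most $2^{\ell_k}$ cells, and $1/a\le2^{\ell_k}$. Hence

$$
\mathbb P\big(z\notin H_k,\ |wy-y|\le2^{-q_{k+1}}\big)\le2L^p2^{-\ell_k}\le2L^p2^{-\sqrt l}.
$$

On the other hand, $y\mapsto z$ is always $L^p$-bi-Lipschitz, so $|\{y:z\in H_k\}|\le L^p|H_k|$. Integrate in $y$ and sum over $w$. Since $p\le6s$, there is $c=c(d)$ such that

$$
\mathbb E|H_{k+1}|\le l^{c}\big(2^{-\sqrt l}+\mathbb E|H_k|\big).
$$

It follows that $\mathbb E|H_{k^*}|\le(2l^c)^{k^*}2^{-\sqrt l}$, which proves (2).

**Step 2. Reduction to a sum of independent operators.** Let $\mathsf S_l$ be averaging over the dyadic arcs of length $2^{-l}$, and put $\Delta_l=\mathsf S_{l+1}-\mathsf S_l$. Call a cell of level $l$ *good* if it is not contained in $D_l$. Let $G_l$ be the union of the good cells.

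Since $r\ge2^{-l}$, the projection $\Delta_l$ commutes with multiplication by the indicator of a cell. Thus $\Pi_l=1_{G_l}\Delta_l$ is an orthogonal projection of rank at most $2^l$. It depends only on levels below $l$. In this step and the next we prove that, almost surely,

$$
\|\mathcal A\Pi_l\|\le Cd^{-1/8}\quad\text{for all large }l. \tag{3}
$$

For $e=(j,B)$, with $B$ a cell of level $l$, put

$$
Y_e\phi=1_{\alpha_j^{-1}B}\cdot(\phi\circ g_j).
$$

Then $d\mathcal A=\sum_eY_e$. We treat even and odd cells separately. From now on $e$ ranges over pairs whose cell has a fixed parity, and all coefficients other than the corresponding $\omega_e$ are frozen. Expectations in this step and the next are conditional on the frozen coefficients.

The bump of a cell vanishes on all other cells of the same parity. Consequently $Y_e$ depends only on $\omega_e$. The operators

$$
Z_e=(Y_e-\mathbb EY_e)\Pi_l
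$$

are therefore independent and have mean zero, and $\|Z_e\|\le2\sqrt L=8$.

We first bound the means. Let $\phi$ lie in the range of $\Delta_l$, and let $\Phi$ be its primitive vanishing on $2^{-l}\mathbb Z$. Then $\|\Phi\|\le2^{-l}\|\phi\|$. Let $\xi$ be the map $(\vartheta_j+\zeta_j)\circ\alpha_j$ with the unfrozen coefficients set to zero. For $x\in\alpha_j^{-1}B$, integration by parts gives

$$
\begin{aligned}
(\mathbb EY_e\phi)(x)&=\frac1{a_l}\int_{\xi(x)}^{\xi(x)+a_l}\phi\circ\beta_j\\
&=\frac1{a_l}\Big[\frac{\Phi\circ\beta_j}{\beta_j'}\Big]_{\xi(x)}^{\xi(x)+a_l}
-\frac1{a_l}\int_{\xi(x)}^{\xi(x)+a_l}(\Phi\circ\beta_j)\Big(\frac1{\beta_j'}\Big)'.
\end{aligned}
$$

The $L^2$ norm in $x$ of the right side is at most $C\big(a_l^{-1}+\|(1/\beta_j')'\|_\infty\big)\|\Phi\|$. For fixed $j$ the sets $\alpha_j^{-1}B$ are disjoint. Hence, for large $l$,

$$
\Big\|\sum_e(\mathbb EY_e)\Pi_l\Big\|\le Cd/l. \tag{4}
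$$

**Step 3. The trace estimate.** Put $Z=\sum_eZ_e$ and $n=2^s$, so that $n\ge l$. We have

$$
\mathbb E\|Z\|^{2n}\le\sum_{e_1,\dots,e_{2n}}\mathbb E\operatorname{tr}\big(Z_{e_1}^*Z_{e_2}Z_{e_3}^*\cdots Z_{e_{2n}}\big). \tag{5}
$$

Each term has modulus at most $2^l8^{2n}$. Call a sequence $e_i=(j_i,B_i)$ *contributing* if its term is nonzero. By independence, every pair occurring in such a sequence occurs at least twice. We shall show that the number of contributing sequences is at most

$$
r^{-1}C^{n}d^{7n/4}. \tag{6}
$$

For $e=(j,B)$, let $x_e$ be the preimage under $\alpha_j$ of the midpoint of $B$, and put $y_e=\bar g_jx_e$. The function $Z_e\phi$ is supported within distance $r$ of $x_e$. It depends only on the restriction of $\phi$ to good cells within distance $Cr$ of $y_e$. So, in a contributing sequence, every $y_{e_i}$ is within $Cr$ of a point outside $D_l$, and

$$
|x_{e_i}-x_{e_{i+1}}|\le2r\quad(i\text{ odd}),\qquad |y_{e_i}-y_{e_{i+1}}|\le Cr\quad(i\text{ even}).
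$$

In particular, given $e_i$ and $j_{i+1}$, there are at most $C$ choices for $B_{i+1}$. There are at most $r^{-1}$ choices for $B_1$.

Put $z_0=y_{e_1}$ and

$$
(z_i,\sigma_i)=
\begin{cases}
(x_{e_i},\mathsf g_{j_i}^{-1}),&i\text{ odd},\\
(y_{e_i},\mathsf g_{j_i}),&i\text{ even}.
\end{cases}
$$

Then $|z_i-\sigma_iz_{i-1}|\le Cr$. For large $l$ it follows that

$$
|z_i-\sigma_i\cdots\sigma_{i'+1}z_{i'}|\le CL^sr\le r^{3/4}\qquad(0\le i-i'\le s). \tag{7}
$$

Each $z_i$ is within $Cr$ of a point $y$ or $\mathsf g_j^{-1}y$ with $y\notin D_l$. Let $v\ne v'$ have length at most $s$. Apply the definition of $D_l$ to $v'^{-1}v$ or to its conjugate by $\mathsf g_j$. This gives

$$
|vz_i-v'z_i|\ge L^{-s}\big(L^{-1}r^{1/4}-CL^{2s}r\big)>r^{1/2}. \tag{8}
$$

Call $i$ a *repeat* if $e_i=e_{i'}$ for some $i'<i$. There are at least $n$ repeats. A repeat is *short* if $i'$ can be chosen with $i-i'<s$, and *long* otherwise.

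*Case 1: there are at least $n/2$ short repeats.* Consider the walk $w_i=\sigma_i\cdots\sigma_1$, $w_0=1$, in the Cayley tree of the free group. Let $o(i)$ be the odd member of $\{i-1,i\}$. Step $i$ traverses the edge $\{w_{o(i)},\mathsf g_{j_i}w_{o(i)}\}$, and $|z_{o(i)}-x_{e_i}|\le2r$.

If $e_i=e_{i'}$ and $0<i-i'<s$, then $|z_{o(i)}-z_{o(i')}|\le4r$. By (7) and (8), $w_{o(i)}=w_{o(i')}$. Thus every short repeat traverses an edge of the tree that has already been used.

An edge traversed $k$ times is traversed at least $(k-1)/2$ times towards the root. So at least $n/4$ steps go towards the root. At each such step the letter is determined by the preceding letters. There are therefore at most $2^{2n}d^{2n-n/4}$ choices for $(j_i)$. Including the choices of cells gives a bound of the form (6).

*Case 2: there are at least $n/2$ long repeats.* Some residue class modulo $s$ contains a set $J$ of at least $n/(2s)$ long repeats. There are at most $2^{2n}$ choices for $J$. The windows $(i-s,i]$, $i\in J$, are disjoint subsets of $\{2,\dots,2n\}$.

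Choose the sequence from left to right, and consider the window ending at $i\in J$. The point $z_{i-s}$ is already known. Since $e_i=e_{i'}$ for some $i'\le i-s$, there are at most $2n$ possibilities for $z_i$. By (7) and (8), each possibility determines the group element $v=\sigma_i\cdots\sigma_{i-s+1}$.

In a walk of length $s$ from $1$ to $v$ in the tree, at least $s/2$ steps approach $v$. Their letters are determined by the preceding ones. Hence the letters in the window can be chosen in at most

$$
2n\cdot2^sd^{s/2}\le8^sd^{s/2}
$$

ways. Outside the windows each letter has $d$ choices. As $s|J|\ge n/2$, the total power of $d$ is at most $2n-n/4$. Including the choices of cells again gives (6).

Since $2^lr^{-1}\le4^n$, formulas (5) and (6) yield

$$
\mathbb E\|Z\|^{2n}\le(Cd^{7/8})^{2n}.
$$

The probability that $\|Z\|>2Cd^{7/8}$ is thus at most $4^{-l}$, uniformly in the frozen coefficients. Apply the Borel–Cantelli lemma to both parities and use (4). This proves (3).

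**Step 4. Summation over the levels.** Let $\phi$ and $\tilde\phi$ lie in the ranges of $\Delta_l$ and $\Delta_{l'}$, respectively, with $l<l'$. Then

$$
\langle\phi\circ g_i,\tilde\phi\circ g_j\rangle=\langle\kappa,\tilde\phi\rangle,\qquad
\kappa=(\phi\circ g_i\circ g_j^{-1})\,(g_j^{-1})'.
$$

The first factor of $\kappa$ is a step function with $2^{l+1}$ steps. The squares of its values have sum $2^{l+1}\|\phi\|^2$.

The dyadic arcs of length $2^{-l'}$ containing a jump contribute at most $C2^{l-l'}\|\phi\|^2$ to $\|\kappa-\mathsf S_{l'}\kappa\|^2$. The other arcs contribute at most $C\|(g_j^{-1})''\|_\infty^2\,2^{-2l'}\|\phi\|^2$. Since $\mathsf S_{l'}\tilde\phi=0$, for large $l$ we obtain

$$
|\langle\mathcal A\phi,\mathcal A\tilde\phi\rangle|\le C2^{-(l'-l)/2}\|\phi\|\,\|\tilde\phi\|.
$$

Take the geometric mean of this estimate and the one supplied by (3). For every $\phi\in L^2$ and all large $l,l'$,

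$$
|\langle\mathcal A\Pi_l\phi,\mathcal A\Pi_{l'}\phi\rangle|\le Cd^{-1/8}2^{-|l-l'|/4}\|\Pi_l\phi\|\,\|\Pi_{l'}\phi\|.
$$

Summing gives $\|\mathcal A\sum_{l\ge l_1}\Pi_l\|\le C_0d^{-1/16}$ for all large $l_1$, almost surely.

Finally, write

$$
\phi_\nu=\mathsf S_{l_1}\phi_\nu+\sum_{l\ge l_1}\Pi_l\phi_\nu+\sum_{l\ge l_1}(\Delta_l-\Pi_l)\phi_\nu .
$$

The first term tends to zero in norm as $\nu\to\infty$. Since $|\Delta_l\phi_\nu|\le1$, the squared norm of the last term is at most $\sum_{l\ge l_1}|D_l|$. By (2), this tends to zero almost surely as $l_1\to\infty$. Letting first $\nu$ and then $l_1$ tend to infinity proves (1). ∎

We next connect mixability with optimality conditions.

**Lemma.** *Let $h$ be a pair of delays.*

(i) *Suppose that for every $\eta>0$ there is a countable Borel partition of $[0,T]$, up to a null set, into parts of measure at most $\eta$, such that every union $A$ of parts has $b(A)\le\eta$. Then $h$ is mixable.*

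(ii) *If $h$ is not mixable, assertions* (a) *and* (b) *of Theorem 1 hold.*

(iii) *If $h$ is mixable,* (W) *holds at every local minimizer of every problem* (Q).

*Proof.* (i) Include each part in $A$ independently with probability $\frac12$. The integral $\int_0^T(1_A-\frac12)t^k\,dt$ has mean zero and variance at most $T^{2k+1}\eta$. Letting $\eta\to0$ gives $\delta_N(h)=0$ for every $N$.

(ii) Both $A=\emptyset$ and $A=[0,T]$ have $b(A)=0$. If $\delta_N(h)>0$, the midpoint of the two corresponding points is outside the closure in (b). This proves (b).

For (a), we claim that there are $\eta>0$ and a Borel set $R\subset[0,T]$ of positive measure such that

$$
\eta|A\cap R|\le b(A)+\eta^{-1}|A|^2\quad\text{for every Borel }A\subset[0,T]. \tag{9}
$$

Suppose not, and fix $\eta$. Start with $R_1=[0,T]$. As long as $|R_k|>0$, choose $A_k$ violating (9) for $R=R_k$, with $|A_k\cap R_k|$ at least half the supremum over all such sets. Put $P_k=A_k\cap R_k$ and $R_{k+1}=R_k\setminus A_k$. Then

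$$
|P_k|<\eta^2,\qquad b(A_k)<\eta|P_k|.
$$

The $P_k$ exhaust $[0,T]$ up to a null set. Otherwise a set violating (9) for $\bigcap_kR_k$ would be a candidate at every stage, and the measures of the disjoint sets $P_k$ would be bounded away from zero.

If $t$ and $\theta_it$ belong to different parts and $k$ is the smaller of the two indices, exactly one of these points lies in $A_k$. Every union $A$ of parts therefore satisfies $b(A)\le\sum_kb(A_k)\le\eta T$. Since $\eta$ is arbitrary, (i) shows that $h$ is mixable, a contradiction. This proves (9).

Take $\Omega=\{0,1\}$, $u=0$ for $t<0$, and $x(0)=0$. Consider

$$
\begin{gathered}
\min\ x_2(T)+2\eta^{-1}x_1(T)^2,\\
\dot x_1=u(t),\qquad
\dot x_2=\sum_{i=1}^2 1_{I_i}(t)\big(u(t)-u(\theta_it)\big)^2-\eta1_R(t)u(t).
\end{gathered} \tag{10}
$$

By (9), the cost of $u=1_A$ is at least $\eta^{-1}|A|^2$. Thus $u_0=0$ is the unique global minimizer, up to null sets. Its adjoint arc is $\psi\equiv(0,1)$. For $u=1_{[0,T]}$, the integral in (W) equals $-\eta|R|<0$.

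(iii) We have $b(A\cap A')\le b(A)+b(A')$. Intersecting sets from a mixing sequence with sufficiently late members of that sequence therefore gives, for each $\lambda=2^{-k}$, sets $A_\nu$ with $b(A_\nu)\to0$ and $1_{A_\nu}\to\lambda$ weakly*.

Given a control $u$, let $u_\nu$ equal $u$ on $A_\nu$ and $u_0$ elsewhere. Outside a set of measure at most $b(A_\nu)$, the triple $u_\nu[t]$ equals $u[t]$ for $t\in A_\nu$ and $u_0[t]$ for $t\notin A_\nu$. By Gronwall's inequality, the corresponding trajectories converge uniformly to the solution $x^\lambda$ of

$$
\dot x=(1-\lambda)f(t,x,u_0[t])+\lambda f(t,x,u[t]),\qquad x(0)=x^0.
$$

For small $\lambda=2^{-k}$, local minimality gives $F(x^\lambda(T))\ge F(x_0(T))$. The derivative of the left side at $\lambda=0$ is the integral in (W). ∎

*Proof of Theorem 1.* Choose an integer $d=d_0$ with $C_0d^{-1/16}<\frac12$. Rescale time so that $T\le\frac12$. Put $c=c_1+c_2$, and choose $\eta>0$ with $T-c-2\eta>d\gamma$. Let

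$$
\Lambda=\eta+\mathbb Zc_1+\mathbb Zc_2,\qquad I^*=(c+2\eta,T).
$$

There are distinct points $t_1,\dots,t_d\in\Lambda\cap I^*$.

A *chain* is a finite sequence in $\Lambda\cap[\eta,T)$ with steps $\pm c_1$ or $\pm c_2$, where both ends of each step $\pm c_2$ lie in $[\eta,c+\eta)$. Every point of $\Lambda\cap[\eta,T)$ is joined to $\eta$ by a chain. To see this, first subtract $c_1$ repeatedly until the point enters $[\eta,c+\eta)$. Identify this interval with $\mathbb R/c\mathbb Z$. Rotation by $c_1$ moves each of its points by $c_1$ or by $-c_2$, and the points of $\Lambda$ in it form one two-sided orbit.

Fix chains from $\eta$ to $t_j$ and from $t_j-c_2$ to $\eta$. Choose $0<\tau<\eta/3$ so that the $3\tau$-neighborhoods of all chain points lie in $(0,T)$, and those of the $t_j$ are disjoint and lie in $I^*$. Put

$$
Q=[\eta-\tau,\eta+\tau],\qquad Q'=[\eta-2\tau,\eta+2\tau].
$$

Let $h$ be smooth, with $\|h_i-c_i\|_{C^1}<2\varepsilon$. Extend it to a smooth $1$-periodic pair with $\|h_i-c_i\|_{C^1}\le C\varepsilon$. For small $\varepsilon$, the $\theta_i$ are then diffeomorphisms of $\mathbb T$. In the two chains belonging to $j$, replace each step $-c_i$ by $\theta_i$ and each step $c_i$ by $\theta_i^{-1}$. Call the resulting compositions $\alpha_j$ and $\beta_j$.

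Let $\zeta^*$ consist of the terms of $\zeta$ whose bumps are supported in $I^*$. Take $l_0$ so large that all supports have length less than $\tau$ and $\|\zeta^*\|_{C^1}<\varepsilon$. Consider the perturbed pair

$$
h^*=(h_1,h_2-\zeta^*),\qquad \theta_2^*=\theta_2+\zeta^*.
$$

If $\varepsilon$ is small enough, depending only on the chains and $\tau$, the following statements hold.

- The derivatives of $\alpha_j$, $\beta_j$ and $\theta_2$ lie in $[\frac12,2]$.
- During the successive steps of $\beta_j\circ\theta_2^*\circ\alpha_j$, the image of $Q$ stays within $2\tau$ of the corresponding chain point. In particular, its final image lies in $Q'$.

The steps $\theta_2^{\pm1}$ inside $\alpha_j$ and $\beta_j$ thus occur outside $I^*$, where $\theta_2=\theta_2^*$. So on $Q$ the whole composition consists of steps of the perturbed pair $h^*$, all taken within $[0,T]$.

Every bump meeting $[t_j-2\tau,t_j+2\tau]$ occurs in $\zeta^*$, and no bump meets two of these intervals. Completing these disjoint families of coefficients by new independent variables, we obtain independent copies $\zeta_j$ of $\zeta$ with $\zeta_j=\zeta^*$ on $\alpha_j(Q)$. Theorem 2 applies to

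$$
g_j=\beta_j\circ(\theta_2+\zeta_j)\circ\alpha_j .
$$

Fix an outcome for which its conclusion holds, and suppose that $h^*$ is mixable, with sets $A_\nu$. Put $\phi_\nu=(2\cdot1_{A_\nu}-1)1_{Q'}$. These functions tend weakly to zero. Summing the changes of $1_{A_\nu}$ along the finitely many steps gives

$$
\int_Q|\phi_\nu\circ g_j-\phi_\nu|\le\mathrm{const}\cdot b(A_\nu)\to0,
$$

where $b$ refers to $h^*$. Since $|\phi_\nu|=1$ on $Q'$, inequality (1) implies

$$
|Q|^{1/2}\le\limsup\|\mathcal A\phi_\nu\|\le\tfrac12|Q'|^{1/2}=2^{-1/2}|Q|^{1/2}.
$$

This is impossible. Hence $h^*$ is almost surely not mixable.

The law of $(0,-\zeta^*)$ is compactly supported in $C^\infty$ and does not depend on $h$. If $h$ lies outside the $2\varepsilon$-neighborhood of $(c_1,c_2)$, then $h^*$ never lies in the $\varepsilon$-neighborhood. This law therefore vanishes on every translate of the set of mixable pairs in the $\varepsilon$-neighborhood. That set is shy, and part (ii) of the lemma completes the proof. ∎

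The horizon condition cannot be improved for incommensurate constants.

**Theorem 3.** *If $T<\min h_1+\min h_2$, then $h$ is mixable, and* (W) *holds at every local minimizer of every problem* (Q). *In particular, this applies to all delays near $(c_1,c_2)$ when $T<c_1+c_2$.*

*Proof.* Define a partial map $\rho$ of $[0,T]$ by $\rho=\theta_1^{-1}$ on $\theta_1(I_1)$ and $\rho=\theta_2$ on $I_2$. The two domains are disjoint, as are the two images, since a common point would give $T\ge\min h_1+\min h_2$. Thus $\rho$ is injective. Every pair $\{t,\theta_it\}$ with $t\in I_i$ is an edge $\{x,\rho x\}$.

Fix $n$, and let $Y$ be the union of the orbits with more than $n$ points. Call distinct points of $Y$ adjacent if one is the image of the other under $\rho^k$ for some $1\le k\le n$. A Borel graph of bounded degree has a Borel maximal independent set [11]. Let $M$ be such a set for this graph.

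The sets $M,\rho M,\dots,\rho^{n-1}M$ are disjoint, so one of them, say $M'$, has measure at most $T/n$. By maximality, any $2n+1$ consecutive points of an orbit in $Y$ include a point of $M$. Deleting the edges $\{x,\rho x\}$ with $x\in M'$ therefore leaves only finite components. Every Borel union $A$ of these components satisfies $b(A)\le\mathrm{const}/n$, with a constant depending only on $h$ and $T$.

Let $\pi(x)$ be the least point of the component of $x$. This map is Borel and has finite fibers, so the image of Lebesgue measure under $\pi$ has no atoms. Preimages of sufficiently short intervals give the partitions required in part (i) of the lemma. Part (iii) then yields (W). ∎

## 3. Remarks

Problem (10) can be written in the form studied in [12]. Take $X=W=C([0,T],\mathbb R^2)$, an inactive inequality constraint, and

$$
p(x,u)=x-\int_0^{\,\cdot}f(t,u[t])\,dt.
$$

The data are smooth in $x$ and $p_x$ is the identity, so assumptions (i)–(iii) of Theorem 1 of [12] hold. Stationarity in $x$ determines the multiplier up to a positive factor, and the minimum condition in $u$ then fails. Thus convexlikeness, which is assumption (iv) there, cannot be dropped for these systems. Nor can it be recovered by approximation, in view of Theorem 1(b).

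**Example.** Let $(c_1,c_2)=(1,\sqrt2)$ and $T=5/2$. For any constant delays, Dirichlet's approximation theorem gives $\lambda_\nu\to\infty$ such that both products of $\lambda_\nu$ with the delays tend to zero modulo $2\pi$. The sets $\{t:\sin\lambda_\nu t>0\}$ show that these delays are mixable.

On the other hand, the proof of Theorem 1 shows that

$$
h_1(t)=1,\qquad h_2(t)=\sqrt2-\zeta^*(t)
$$

is almost surely not mixable. Here $\zeta^*$ can be made arbitrarily small in $C^\infty$. For some $N$, the optimal value $\delta_N$ is then positive for this pair, although it is zero for every constant pair. With the horizon $T=12/5$ instead, Theorem 3 gives (W) for all delays near $(1,\sqrt2)$.

The negative conclusions persist in the presence of further delays, since a problem need not use them.

Theorem 2 also has a consequence for group actions. Suppose that $C_0d^{-1/16}<1$. Almost surely, every uniformly bounded sequence satisfying $\|\phi_\nu\circ g_j-\phi_\nu\|\to0$ for all $j$ is relatively compact in $L^2$. Indeed, a weak limit of a subsequence is invariant, and (1) applies after subtracting it and normalizing. In particular, the action generated by the $g_j$ is strongly ergodic whenever it is ergodic.

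We close with the limits of the results. They concern the integral condition (W), and make no negative assertion about the weaker pointwise condition obtained from single needle variations. The weight $1_R$ in (10) is only measurable, and we have not proved that it can be taken smooth. The perturbations are $C^\infty$, so the method does not decide particular analytic delays such as $\sqrt2+\varepsilon\sin t$. For commensurate constants, the range $c_1+c_2\le T\le c_1+c_2+d_0\gamma$ remains undecided.
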